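# Curvature Limits the Strength of Collision Backdoors in Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bogdanov, Rosen and Vafa plant a statistically undetectable backdoor in networks whose first layer is a frozen $m\times n$ Gaussian matrix. It produces collisions at scale $2^{-n/m}$. A smooth network with one output and high-precision inputs has collisions at scale $2^{-n}$, which leaves room for far stronger backdoors. We prove that such backdoors do not exist when the later layers have a nondegenerate Hessian. Assuming number balancing is hard for circuits, no statistically undetectable backdoor gets below $2^{-(n/m)\operatorname{polylog}n}$, whatever its key contains and however it chooses the later layers. This bound is tight up to the polylogarithmic factor. When the whole network has a nondegenerate Hessian, we show with no hardness assumption that a user can imitate any efficient backdoor up to polynomial factors, down to the scale of the input precision.

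## 1 Introduction

The party that trains a neural network chooses its randomness and can keep secrets about it. Bogdanov, Rosen and Vafa [BRV26] showed how valuable such a secret can be. They sample an $m\times n$ first layer $A$ together with a key $z\in\{\pm1\}^n$ so that $Az$ has size about $2^{-n/m}$, while $A$ is statistically close to Gaussian. The network then nearly collides on $x$ and $x+z$ for every $x$. Under lattice assumptions, a user who sees all the weights cannot come close. The ratio between what the user and the trainer achieve is the *strength* of the backdoor, here roughly $2^{n/m}$.

Their later layers are bi-Lipschitz. All collisions therefore come from $A$, and a union bound shows that the exponent $n/m$ is essentially optimal. Many networks are not of this kind. A classifier or reward model compresses $n$ inputs to one score, and the pigeonhole principle gives it much better collisions, whatever its first layer is. These collisions vary with the input, but a backdoor may compute them from the input. Hardness over random weights does not rule this out, because the trainer holds arbitrary information about the weights. This leads to our question:

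> *Can a trainer exploit the collisions created by the whole network, or only those created by its first layer?*

### 1.1 Our Results

We prove lower bounds against the holder of the key. Consider a model $F(x)=g(Ax)$ whose inputs lie on a grid of step $h=2^{-p}$ in the unit cube. A *$\delta$-collision at $x$* is a nonzero integer vector $z$, with polynomially bounded entries, such that
$$|F(x+hz)-F(x)|\le\delta h .$$
This is the notion of [BRV26] after rescaling the grid to $\mathbb Z^n$. We call $\delta$ the *gap*. A backdoor is any key of polynomial length, together with an efficient algorithm that computes $z$ from the key and a random input $x$.

We work under two conditions.

*Condition 1 (curvature).* Near $Ax$, the function $g$ is smooth and the singular values of its Hessian are at least $1/\operatorname{poly}(n)$.

*Condition 2 (precision).* To rule out gap $\delta$, we require $h\le\delta$.

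Condition 1 concerns one input at a time, and our theorems apply to whichever inputs satisfy it. It holds for two-layer softplus networks. It also holds for smooth networks of any depth after a small random perturbation (Proposition 10).

Condition 2 says that inputs have as many bits as are needed to observe the collision. It is a real restriction: [BRV26] require their backdoor to work on all integer inputs, but prove collision resistance for inputs of $O(\log n)$ bits. Neither condition can simply be dropped (Remark 11).

Fix a constant $\gamma>3$ and let $\Lambda=2^{\lceil(\log n)^\gamma\rceil}$. Theorems 1–3 use Assumption 7, the circuit version of the number balancing assumption of [BRV26].

**Theorem 1 (Informal).** *If $A$ is statistically close to Gaussian, no backdoor achieves gap $\Lambda^{-3n/m}$. If $A$ is computationally indistinguishable from Gaussian, no backdoor achieves gap $2^{-n^2/m}$. The trainer may choose $g$ maliciously in both cases.*

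Theorem 1 follows from a converse to the construction of [BRV26], which holds for worst-case weights.

**Theorem 2 (Informal).** *Let $A$ be well conditioned. If a polynomial-size circuit finds $\delta$-collisions on a noticeable fraction of inputs, then a single nonzero integer vector $u$ satisfies $\|u\|<\Lambda$ and $\|Au\|<\Lambda^2\delta$.*

So, up to quasi-polynomial factors in the gap and in the size of the perturbation, every backdoor can be replaced by adding one fixed vector that the first layer nearly annihilates.

To see that Theorem 1 is nearly tight, we extend the backdoor of [BRV26] to these networks. Their security proof needs $g$ to be bi-Lipschitz, so we give a different one.

**Theorem 3 (Informal).** *Let $A$ be Gaussian, or sampled as in [BRV26], and let $g$ be trained by any efficient algorithm. A user who is given the weights and a random input cannot achieve gap $1/\Lambda$.*

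For $\log\Lambda\ll m\ll n$ and sufficiently precise inputs, these results give the following picture.

| Who is searching | Best gap | Source |
|---|---|---|
| A user with no key | at least $2^{-\operatorname{polylog}n}$ | Theorem 3 |
| The backdoor of [BRV26] | at most $\operatorname{poly}(n)\,2^{-n/m}$ | [BRV26] |
| Any statistically undetectable backdoor | at least $2^{-(n/m)\operatorname{polylog}n}$ | Theorem 1 |
| Exhaustive search | at most $\operatorname{poly}(n)\,2^{-n}$ | Section 4.1 |

The optimal strength is thus $2^{\widetilde\Theta(n/m)}$. It is determined by the width of the first layer, even though the output is much narrower.

Every network can also be written with $A=I$ and $g=F$. Condition 1 then concerns the whole network, which is natural when the first layer does not compress. In this case we need no hardness assumption.

**Theorem 4 (Informal).** *Let $A=I$. For every efficient backdoor with gap $\delta\ge h$, detectable or not, there is an efficient algorithm with no key that achieves gap $\operatorname{poly}(n)\,\delta$.*

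Finally, Theorem 5 covers smooth networks with arbitrary Hessians. It shows that a backdoor can work only at inputs where the Hessian nearly annihilates a short integer vector.

### 1.2 Interpretations

For a user, Theorem 4 gives an architectural defense. A network that is curved in all input directions cannot carry an efficient collision backdoor of superpolynomial strength at any gap $\delta\ge h$, even if the trainer controls all the randomness.

For a trainer who uses collisions as a proof of ownership, as proposed in [BRV26], Theorem 3 shows that a key remains useful in scalar-output models, provided that the verifier picks the input.

### 1.3 Related Work

**Backdoor constructions.** Goldwasser, Kim, Vaikuntanathan and Zamir [GKVZ22] introduced cryptographically undetectable backdoors. More recent constructions include [CPP+26, ERGS26]. The closest work is [BRV26], from which we take the problem, the notion of strength and the planted sampler. Its tightness theorem concerns the detectability of that sampler. We know of no earlier computational upper bound on the strength of arbitrary collision backdoors.

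**Hardness of collisions.** Karmarkar and Karp [KK82] solve number balancing to accuracy $2^{-\Theta(\log^2n)}$. Vafa and Vaikuntanathan [VV25] prove hardness at accuracy $2^{-(\log n)^\gamma}$ from worst-case lattice assumptions. Collisions are studied for Gaussian projections in [BRVV25] and for single-layer networks in [BBM+25, BBM+26]. In all these works the instance is the random weight matrix, so the results do not constrain a party who sampled it.

**Defenses and preprocessing.** Goldwasser, Shafer, Vafa and Vaikuntanathan [GSVV24] remove backdoors using random self-reducibility of the ground-truth labels. Theorem 4 is also a random self-reduction, applied to the gradients of the model. In Theorem 2 the input plays the role that a salt plays against preprocessing attacks on hash functions [DGK17]. Lemma 6 uses the classical method of rounding with a short basis supplied by transference [Bab86, LLS90, Ban93].

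## 2 Overview of Our Lower Bound

### 2.1 The Input as a Fresh Instance

Write $w(x)=\nabla g(Ax)$. To first order, a collision at $x$ solves number balancing for the vector $A^\top w(x)$. The key was fixed before $x$ was drawn, so we hide a hard instance in the input. Curvature makes this possible. We can move $w(x)$ by any small prescribed vector $\tau$ while barely changing the distribution of $x$.

### 2.2 Embedding $n$ Numbers in $m$ Dimensions

An instance has $n$ entries, but $\tau$ has only $m$. We trade precision for dimension by scaling up by about $1/\delta$ and reducing modulo $1$. This winds the row space of $A$ around the $n$-dimensional torus.

By transference, there are two possibilities. Either a small piece of the row space passes near every point of the torus, or some short integer vector is nearly orthogonal to it. In the first case, the key solves arbitrary random instances. In the second, we have the vector $u$ of Theorem 2. Finding $\tau$ is a closest vector problem, but its lattice depends only on $A$ and $\delta$. A short basis can therefore be given as advice, alongside the key.

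### 2.3 Shearing the Gradient

Theorems 3 and 4 use a second kind of move, which sets the ratios $w_i/w_1$ modulo $1/D$ for a polynomially large integer $D$. If two gradients have the same ratios modulo $1/D$, a small integer matrix converts solutions for one into solutions for the other. A user can therefore train a private backdoored network and transfer its collisions to the target network.

## 3 Preliminaries

Norms are Euclidean or spectral, and $[-b:b]=[-b,b]\cap\mathbb Z$. The parameters $K,b,p\ge1$ are polynomially bounded in $n$. Inequalities are asserted for sufficiently large $n$. We write $d_{\rm TV}$ for total variation distance and $\operatorname{vol}$ for Lebesgue measure.

As in [BRV26], we describe computations over the reals and carry them out with $\operatorname{poly}(n)$ bits. On the events we analyze, this changes the outcome of a rounding step only with negligible probability.

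A matrix $A\in\mathbb R^{m\times n}$ with $m\le n$ is *$K$-conditioned* if its $m$ singular values lie in $[1/K,K]$. For $m\le n/2$, the singular values of a standard Gaussian matrix lie in $[1,2\sqrt n]$ except with probability $e^{-\Omega(n)}$ [DS01].

### 3.1 Lattices

We use two facts about a lattice $\mathcal L$ of rank $n$ with minimum distance $\lambda_1$. Its dual contains $n$ linearly independent vectors of length at most $n/\lambda_1$ [Ban93]. The LLL algorithm finds a nonzero vector of $\mathcal L$ of length at most $2^{n/2}\lambda_1$ in polynomial time [LLL82].

**Lemma 6.** *Let $M\in\mathbb R^{n\times d}$, with $d\le n$ and $\|M\|\le2^{\operatorname{poly}(n)}$. Suppose that*
$$\|u\|^2+\|M^\top u\|^2\ge\Lambda^2\qquad\text{for all }u\in\mathbb Z^n\setminus\{0\}.$$
*Then a polynomial-size circuit maps each $c\in[0,1)^n$ to vectors $\tau\in\mathbb R^d$ and $e\in\mathbb R^n$ with*
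$$c\equiv M\tau+e\pmod{\mathbb Z^n},\qquad\|\tau\|,\|e\|\le n^2/\Lambda .$$

*Proof.* Let $G=I+MM^\top$. The lattice $G^{1/2}\mathbb Z^n$ has minimum distance at least $\Lambda$, and its dual is $G^{-1/2}\mathbb Z^n$. Hence there are linearly independent $v_1,\dots,v_n\in\mathbb Z^n$ with $\|G^{-1/2}v_i\|\le n/\Lambda$. They have polynomial bit length, and we hardwire them into the circuit.

Write $c$ in the basis $(v_i)$ and subtract the nearest integer from each coefficient. This gives $t\equiv c\pmod{\mathbb Z^n}$ with $\|G^{-1/2}t\|\le n^2/\Lambda$. Output $e=G^{-1}t$ and $\tau=M^\top e$. Then $t=e+M\tau$ and $\|e\|^2+\|\tau\|^2=t^\top G^{-1}t$. ∎

### 3.2 Number Balancing

**Assumption 7.** *Let $\gamma'>3$ and $B\le\operatorname{poly}(N)$. Given $a\sim\mathcal N(0,1)^N$, a polynomial-size circuit finds a nonzero $z\in[-B:B]^N$ with $|\langle a,z\rangle|\le2^{-(\log N)^{\gamma'}}$ only with negligible probability.*

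In [BRV26] this is stated for probabilistic polynomial-time (p.p.t.) algorithms, and is based on the subexponential hardness of worst-case lattice problems through [VV25]. Taking $3<\gamma'<\gamma$ rules out accuracy $\operatorname{poly}(n)/\Lambda$ in every dimension $n\le N\le n^2$.

We also need a modular form, which is a continuous version of the one-dimensional SIS problem of [BV15].

**Lemma 8.** *Under Assumption 7, a polynomial-size circuit given a uniform $c\in[0,1)^n$ finds a nonzero $z\in[-b:b]^n$ with $\operatorname{dist}(\langle c,z\rangle,\mathbb Z)\le\operatorname{poly}(n)/\Lambda$ only with negligible probability.*

*Proof.* Suppose it succeeds with probability at least $\epsilon=1/\operatorname{poly}(n)$ for infinitely many $n$. Given $(a_0,a)\sim\mathcal N(0,1)^{n+1}$, run it on $c=n^2a/a_0\bmod1$.

Except with negligible probability, all entries of $(a_0,a)$ have magnitude at most $n$. Given $a_0$ with $|a_0|\le n$, the entries of $n^2a/a_0$ are independent Gaussians of standard deviation at least $n$. So $c$ is within $e^{-\Omega(n^2)}$ of uniform. Also $\Pr(|a_0|<\epsilon/2)\le\epsilon/2$.

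Let $k$ be the integer nearest to $n^2\langle a,z\rangle/a_0$. With probability at least $\epsilon/2-\operatorname{negl}(n)$, the vector $(-k,n^2z)$ is nonzero and polynomially bounded, and its inner product with $(a_0,a)$ has magnitude at most $\operatorname{poly}(n)/\Lambda$. This contradicts Assumption 7. ∎

## 4 Steering the Gradient of a Network

### 4.1 Defining Models and Backdoors

A *model* is a function $F(x)=g(Ax)$ with $A\in\mathbb R^{m\times n}$, $m\le n$ and $g:\mathbb R^m\to\mathbb R$. We write $w(x)=\nabla g(Ax)$.

**Definition (Curvature).** A point $x\in\mathbb R^n$ is *$K$-smooth* if, on the open ball of radius $1/K$ about $Ax$, the function $g$ is twice differentiable, $\|\nabla g\|\le K$, $\|\nabla^2g\|\le K$, and $\nabla^2g$ is $K$-Lipschitz. It is *$K$-curved* if also $\sigma_{\min}(\nabla^2g)\ge1/K$ on that ball.

Both properties are preserved when $K$ increases. If $x$ is $K$-curved and $\|Ax'-Ax\|\le1/(2K)$, then $x'$ is $2K$-curved.

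Models have descriptions of polynomial length. We assume that $\nabla g$ and $\nabla^2g$ can be evaluated efficiently on these balls, to any polynomial number of bits, as automatic differentiation allows for standard networks. When a derivative or a ratio is undefined, our algorithms use an arbitrary value.

Let $X=[0,1)^n\cap h\mathbb Z^n$. The *cell* of $\bar x\in X$ is $\bar x+[0,h)^n$, and $\lfloor x\rfloor_h$ is the grid point whose cell contains $x$. In all our theorems $h$ is negligible. So when $\|A\|\le K$, the cell of a $K$-curved grid point consists of $2K$-curved points.

**Definition (Backdoor).** A *$\delta$-collision with budget $b$* at $\bar x$ is a nonzero $z\in[-b:b]^n$ with $|F(\bar x+hz)-F(\bar x)|\le\delta h$. A *backdoor* consists of a sampler $\mathsf{Gen}$, which outputs a model $F$ and a key of polynomial length, and a p.p.t. algorithm $\mathsf{Act}$. For uniform $\bar x\in X$, define
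$$\operatorname{Succ}(\delta)=\Pr\big(\bar x\text{ is }K\text{-curved and }\mathsf{Act}(\mathsf{key},\bar x)\text{ is a }\delta\text{-collision with budget }b\big).$$
The backdoor has *strength* $\delta_1/\delta_0$ if $\operatorname{Succ}(\delta_0)\ge1/2$, while every p.p.t. algorithm given $F$ in place of the key has negligible success at gap $\delta_1$, for all polynomial $K$ and $b$.

Unless we say otherwise, $\mathsf{Gen}$ need not be efficient. Compared with [BRV26], this definition asks less of a backdoor: the key need not work on every input, and the user does not choose the input. For a vector-valued model, Theorems 1–3 apply to any one output coordinate.

**Claim 9.** *Let $\|A\|\le K$ and let $h$ be negligible. If $\bar x\in X$ is $K$-smooth, $x$ is in its cell and $\|z\|_\infty\le b$, then*
$$\left|\frac{F(\bar x+hz)-F(\bar x)}h-\langle w(x),Az\rangle\right|\le2K^3nb^2h .$$

*Proof.* The quotient equals $\langle\nabla g(\xi),Az\rangle$ for some $\xi$ between $A\bar x$ and $A(\bar x+hz)$. Both $\xi$ and $Ax$ lie in the ball of radius $1/K$ about $A\bar x$, where $\nabla g$ is $K$-Lipschitz. Now use $\|\xi-Ax\|\le2Kb\sqrt n\,h$ and $\|Az\|\le Kb\sqrt n$. ∎

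Two of the $2^n$ subset sums of the entries of $A^\top w(x)$ differ by at most $K^2\sqrt n/(2^n-1)$. By Claim 9, every $K$-smooth grid point therefore has a collision with budget $1$ and gap $\operatorname{poly}(n)(2^{-n}+h)$.

### 4.2 Which Networks Are Curved

Let $\sigma(t)=\ln(1+e^t)$ be the softplus activation, and let $R(y)=\sum_i\sigma(y_i/\sqrt n)$.

**Proposition 10.** *Let $A$ be standard Gaussian with $m\le n/2$, let $\bar x\in X$ be uniform, and let $\epsilon=1/\operatorname{poly}(n)$. In each of the following cases, $\bar x$ is $\operatorname{poly}(n)$-curved with probability at least $1-\epsilon$.*

1. *$g(y)=\sum_iv_i\sigma(y_i/\sqrt n)$, where $1/K\le|v_i|\le K$.*
2. *$g=g_0+tR$, where all inputs are $K$-smooth for $g_0$, and $t$ is independent and uniform in $[0,1/K]$.*

*Here $v$ and $g_0$ may depend on $A$. Case 2 also holds for a wide first layer, $2n\le m\le\operatorname{poly}(n)$, when $F$ is viewed as a model whose first layer is the identity.*

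*Proof.* The first three derivatives of $\sigma$ are bounded by $1$, which gives smoothness. Since the Hessians are $\operatorname{poly}(n)$-Lipschitz, it suffices to bound $\sigma_{\min}$ at the point itself.

Except with negligible probability, $\|A\bar x\|_\infty\le\sqrt n\ln n$. Since $\sigma''(t)\ge e^{-|t|}/4$, the diagonal matrix $\nabla^2R(A\bar x)$ then has all diagonal entries at least $\mu=1/(4n^2)$. This proves case 1.

For case 2 we use Wegner's argument [Weg81]. Each ordered eigenvalue of $\nabla^2g_0+t\nabla^2R$ increases with $t$ at rate at least $\mu$. So some eigenvalue lies in $[-\theta,\theta]$ with probability at most $2m\theta K/\mu$. Take $\theta=\epsilon\mu/(4mK)$.

For $m\ge2n$, the singular values of $A$ lie in $[1,2\sqrt m]$ except with negligible probability. Then $A^\top(\nabla^2R)A\succeq\mu I$, and the same argument applies to $\nabla^2F$. ∎

**Remark 11.** Theorem 1 fails without curvature. For $g(y)=y_1$, applying the one-row sampler of [BRV26] to the first row of $A$ gives a statistically undetectable backdoor with gap $\operatorname{poly}(n)2^{-n}$.

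Theorem 2 fails when $1/h$ is polynomial. The model $F(x)=\sum_i\sigma(x_i)$ with $A=I$ is curved at every input. Yet swapping two unequal coordinates gives an exact collision with budget $1/h$.

### 4.3 The Steering Lemma

A *move* with parameter $\tau\in\mathbb R^m$ is either a *translation* $T(w)=w+\tau$ or, when $\tau_1=0$, a *shear* $T(w)=w+w_1\tau$. Both have Jacobian determinant $1$. The inverse is the move of the same type with parameter $-\tau$.

**Lemma 12.** *Let $A$ be $K$-conditioned, let $0<\epsilon<1$, and let $T$ be a move with $\|\tau\|\le\epsilon/(100nK^4)$. There is an efficiently computable map $\Phi_T$, defined on all $2K$-curved points, such that*
$$w(\Phi_T(x))=T(w(x)).$$
*For every measurable set $S\subseteq[0,1)^n$ of $K$-curved points:*

1. *$\Phi_T(S)$ consists of $2K$-curved points, and $\operatorname{vol}(\Phi_T(S)\cap[0,1)^n)\ge\operatorname{vol}(S)-\epsilon$.*
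2. *For uniform $x\in[0,1)^n$, we have $\Pr(x\text{ is }2K\text{-curved and }\Phi_T(x)\in S)\ge\operatorname{vol}(S)-\epsilon$.*

*Proof.* Let $x$ be $2K$-curved. Put $y=Ax$, $H=\nabla^2g(y)$ and $r=1/(8K^2)$. On the ball $\|u\|\le r$, define
$$\Psi(u)=u-H^{-1}\big(\nabla g(y+u)-T(\nabla g(y))\big).$$
Its derivative $H^{-1}(H-\nabla^2g(y+u))$ has norm at most $4K^2r=1/2$. Also $\|\Psi(0)\|\le4K^2\|\tau\|<r/2$. So $\Psi$ is a contraction of the ball. Its unique fixed point $u$ satisfies $\|u\|\le8K^2\|\tau\|<r$, and iteration converges to it geometrically.

Set $\Phi_T(x)=x+A^+u$, where $A^+$ is the pseudoinverse. Then $A\Phi_T(x)=y+u$, which gives the gradient identity. Moreover $\|\Phi_T(x)-x\|\le8K^3\|\tau\|$.

Now let $x$ be $K$-curved. Since $r\le1/(2K)$, the point $\Phi_T(x)$ is $2K$-curved. The vector $-u$ is a fixed point of the contraction associated with $\Phi_T(x)$ and $T^{-1}$. By uniqueness,
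$$\Phi_{T^{-1}}(\Phi_T(x))=x.\tag{1}$$
In particular, $\Phi_T$ is injective on $S$.

By the implicit function theorem, the map $y\mapsto y'=y+u$ is continuously differentiable near $Ax$, with derivative $\nabla^2g(y')^{-1}\cdot DT\cdot\nabla^2g(y)$. The map $\Phi_T$ fixes the component in $\ker A$ and acts on the row space as a conjugate of this map. Hence
$$|\det D\Phi_T(x)|=\big|\det\big(\nabla^2g(y')^{-1}\nabla^2g(y)\big)\big| .$$
The matrix on the right is within $K^2\|u\|\le8K^4\|\tau\|$ of the identity. So this quantity is at least $1-8nK^4\|\tau\|$.

Discard the points of $S$ within $8K^3\|\tau\|$ of the boundary of the cube. They have volume at most $16nK^3\|\tau\|$, and the remaining points are mapped into the cube. By change of variables, the total loss of volume is at most $24nK^4\|\tau\|\le\epsilon$. This proves item 1.

For item 2, apply item 1 and equation (1) to $T^{-1}$. Every point of $\Phi_{T^{-1}}(S)$ is $2K$-curved and is mapped into $S$ by $\Phi_T$. ∎

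To use shears we will divide by $w_1$. The next claim shows that it is rarely small.

**Claim 13.** *Let $A$ be $K$-conditioned, let $0<\epsilon<1$, and put $\eta=\epsilon^2/(2000nK^4)$. The set $E$ of $K$-curved points $x\in[0,1)^n$ with $|w_1(x)|\le\eta$ has volume at most $\epsilon$.*

*Proof.* Let $J=\lceil2/\epsilon\rceil$. Apply Lemma 12, with error $\epsilon/2$, to the translations by $(3\eta j,0,\dots,0)$ for $0\le j<J$. The $J$ images of $E$ are disjoint, because their values of $w_1$ lie in disjoint intervals. Thus $J(\operatorname{vol}(E)-\epsilon/2)\le1$. ∎

## 5 Lower Bounds Against the Key Holder

Call $A$ *$\delta$-separated* if
$$\|u\|^2+\frac{\|Au\|^2}{(\Lambda\delta)^2}\ge\Lambda^2\qquad\text{for all }u\in\mathbb Z^n\setminus\{0\}.$$
If $A$ is not $\delta$-separated, some nonzero integer vector $u$ has $\|u\|<\Lambda$ and $\|Au\|<\Lambda^2\delta$. We now state the two lower bounds formally.

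**Theorem 1.** *Suppose Assumption 7 holds and $m\le n/2$. Let $(\mathsf{Gen},\mathsf{Act})$ be any backdoor, and let $A$ be the first layer of its model.*

1. *If $h\le\delta=\Lambda^{-3n/m}$, then*
$$\operatorname{Succ}(\delta)\le d_{\rm TV}\big(A,\mathcal N(0,1)^{m\times n}\big)+\operatorname{negl}(n).$$
2. *If $h\le\delta=2^{-n^2/m}$, then a polynomial-time test distinguishes $A$ from $\mathcal N(0,1)^{m\times n}$ with advantage at least $\operatorname{Succ}(\delta)-\operatorname{negl}(n)$.*

**Theorem 2.** *Suppose Assumption 7 holds and $h\le\delta$. Consider any sequence of models whose first layers are $K$-conditioned and $\delta$-separated, and any polynomial-size circuits $C$. For uniform $\bar x\in X$,*
$$\Pr\big(\bar x\text{ is }K\text{-curved and }C(\bar x)\text{ is a }\delta\text{-collision with budget }b\big)=\operatorname{negl}(n).$$

### 5.1 Embedding an Instance in the Input

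*Proof of Theorem 2.* Applying separation to a standard basis vector gives $\delta\le2K/\Lambda^2$, so $h$ is negligible. Put $s=1/(\Lambda\delta)$. Separation says exactly that $M=sA^\top$ satisfies the hypothesis of Lemma 6. Consider the following randomized circuit.

> **Balancing with a backdoor.** On input $c\in[0,1)^n$:
>
> 1. Sample $x\in[0,1)^n$ uniformly, and set $c'=c-sA^\top w(x)\bmod1$.
> 2. Use Lemma 6 to write $c'\equiv sA^\top\tau+e\pmod{\mathbb Z^n}$.
> 3. Let $T$ be the translation by $\tau$, and compute $x'=\Phi_T(x)$.
> 4. Output $z=C(\lfloor x'\rfloor_h)$.

Let $S$ be the union of the cells of the $K$-curved grid points at which $C$ succeeds. It consists of $2K$-curved points, and its volume is the probability in the theorem.

If $c$ is uniform, then $c'$ is uniform and independent of $x$. Hence $x$ is still uniform after conditioning on $\tau$. Since $\|\tau\|\le n^2/\Lambda$, Lemma 12(2) applies with $2K$ in place of $K$ and with negligible error. So with probability at least $\operatorname{vol}(S)-\operatorname{negl}(n)$, we have $x'\in S$ and $w(x')=w(x)+\tau$.

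On this event, $z$ is a nonzero vector in $[-b:b]^n$ and $c\equiv sA^\top w(x')+e$. Therefore
$$\langle c,z\rangle\equiv s\langle w(x'),Az\rangle+\langle e,z\rangle\pmod1 .$$
By Claim 9 and $h\le\delta$, the first term has magnitude at most $(1+2K^3nb^2)/\Lambda$. The second has magnitude at most $bn^{5/2}/\Lambda$. Lemma 8 now implies that $\operatorname{vol}(S)$ is negligible. ∎

### 5.2 Putting It All Together

*Proof of Theorem 1.* We may assume $K\ge n$. Call $A$ *good* if it is $K$-conditioned and $\delta$-separated.

For each $n$, consider the outcomes of $\mathsf{Gen}$ with good $A$. Among these, fix the model, the key and the coins of $\mathsf{Act}$ that maximize the success probability. This defines a family of polynomial-size circuits, so Theorem 2 gives
$$\operatorname{Succ}(\delta)\le\Pr(A\text{ is not good})+\operatorname{negl}(n).\tag{2}$$

Now let $A$ be Gaussian. For a nonzero integer vector $u$, the entries of $Au$ are independent and have densities at most $1/2$. So for $\rho\ge1$ and $t>0$,
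$$\Pr\big(\exists u\in\mathbb Z^n\setminus\{0\}:\ \|u\|\le\rho,\ \|Au\|\le t\big)\le(3\rho)^nt^m.\tag{3}$$

For item 1, take $\rho=\Lambda$ and $t=\Lambda^2\delta$. The bound is $3^n\Lambda^{2m-2n}\le(3/\Lambda)^n$. Thus a Gaussian matrix is good except with negligible probability, and (2) gives the claim.

For item 2, put $\rho=2^{n/2}\Lambda$. The test runs LLL on the lattice
$$\{(u,\ Au/(\Lambda\delta)):u\in\mathbb Z^n\}.$$
It accepts if $A$ is $K$-conditioned and the vector found has length at least $\rho$. Every accepted matrix is good, so by (2) the backdoored matrix is rejected with probability at least $\operatorname{Succ}(\delta)-\operatorname{negl}(n)$.

For large $n$, both $3\rho$ and $\rho\Lambda$ are at most $2^{0.6n}$. By (3), the lattice of a Gaussian matrix has a nonzero vector shorter than $\rho$ with probability at most
$$(3\rho)^n(\rho\Lambda\delta)^m\le2^{0.6n^2+0.3n^2-n^2}.$$
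So a Gaussian matrix is rejected with negligible probability. ∎

### 5.3 Tightness

We use the following result of [BRV26]. For $\omega(1)\le m\le o(n)$, a p.p.t. sampler outputs a matrix $A$ and a vector $z\in\{\pm1\}^n$ with $\|Az\|_\infty=O(\sqrt n\,2^{-n/m})$. Both the total variation distance and the order-2 Rényi divergence of $A$ from a standard Gaussian matrix are $o(1)$.

**Theorem 3.** *Suppose Assumption 7 holds and $h\le1/\Lambda$. Let $A$ be standard Gaussian with $m\le n/2$, or let it come from the sampler above. Let $g$ be computed from $A$ by any p.p.t. training algorithm. For every p.p.t. algorithm $\mathcal U$ and uniform $\bar x\in X$,*
$$\Pr\big(\bar x\text{ is }K\text{-curved and }\mathcal U(F,\bar x)\text{ is a }(1/\Lambda)\text{-collision with budget }b\big)=\operatorname{negl}(n).$$

*Proof.* By Cauchy–Schwarz, a bounded Rényi divergence preserves negligible probabilities. So it suffices to treat Gaussian $A$. Assume $K\ge n$, and suppose the probability is at least $\epsilon=1/\operatorname{poly}(n)$ for infinitely many $n$.

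Let $D$ be a sufficiently large integer that is polynomial in $n$, and put $Z=\{0\}\times[0,1/D)^{m-1}$. We solve number balancing on the $mn$ entries of a Gaussian matrix $A'$ with rows $A'_i$.

> **Balancing with a user.** On input $A'$:
>
> 1. Sample $\zeta\in Z$ uniformly. Obtain $A$ from $A'$ by adding $\sum_{i\ge2}\zeta_iA'_i$ to the first row. Train $g$ on $A$.
> 2. Sample $x\in[0,1)^n$ uniformly, and let $w=w(x)$. Find the unique $\tau\in Z$ for which $k=D(w/w_1+\tau+\zeta)$ lies in $\mathbb Z^m$.
> 3. Let $T$ be the shear by $\tau$. Compute $x'=\Phi_T(x)$ and $z=\mathcal U(F,\lfloor x'\rfloor_h)$.
> 4. Output the integer matrix $kz^\top$.

Given $\zeta$ and the other rows, the first row of $A$ is a standard Gaussian shifted by $\sum_{i\ge2}\zeta_iA'_i$. This shift has expected norm at most $\sqrt{mn}/D$. So for large $D$, the pair $(A,\zeta)$ is within total variation distance $\epsilon/4$ of a Gaussian matrix and an independent uniform $\zeta$. Since $(A,\zeta)$ determines $A'$, we may analyze this independent experiment at a loss of $\epsilon/4$. In it, $\tau$ is uniform in $Z$ and independent of $(F,x)$.

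Fix a model with $K$-conditioned first layer, and fix the coins of $\mathcal U$. Let $S$ be the union of the cells of the $K$-curved grid points where $\mathcal U$ succeeds, with the points satisfying $|w_1|\le\eta$ removed. By Claim 13, we can choose $\eta=1/\operatorname{poly}(n)$ so that the removed volume is at most $\epsilon/4$.

Since $\|\tau\|\le\sqrt m/D$, Lemma 12(2) applies with $2K$ and error $\epsilon/4$. Accounting for the three losses, with probability at least $\epsilon/4-\operatorname{negl}(n)$ we have $x'\in S$ and $w':=w(x')=w+w_1\tau$.

On this event, $k=D(w'/w'_1+\zeta)$. Hence $k_1=D$ and $\|k\|_\infty\le D(2K/\eta+1)$, so $kz^\top$ is nonzero and polynomially bounded. The definition of $A$ gives
$$w'^\top A=w'_1A'_1+\sum_{i\ge2}(w'_i+w'_1\zeta_i)A'_i=\frac{w'_1}D\,k^\top A' .$$
By Claim 9,
$$|\langle A',kz^\top\rangle|=\frac D{|w'_1|}\,|\langle w',Az\rangle|\le\frac{\operatorname{poly}(n)}\Lambda .$$
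This contradicts Assumption 7. ∎

**Corollary 14.** *Suppose Assumption 7 holds, $\omega(1)\le m\le o(n)$ and $h\le\Lambda^{-3n/m}$. Consider a p.p.t. training algorithm with a frozen Gaussian first layer, for which a random input is $K$-curved with probability $1-o(1)$. Among backdoors whose models are within total variation distance $o(1)$ of the honest model, the optimal strength lies between*
$$\frac{2^{n/m}}{\Lambda\operatorname{poly}(n)}\qquad\text{and}\qquad\operatorname{poly}(n)\,\Lambda^{3n/m}.$$

*Proof.* At a $K$-curved input, the planted vector of [BRV26] has gap at most $K\|Az\|\le\operatorname{poly}(n)2^{-n/m}$. Theorem 3 then gives the lower bound.

For the upper bound, Theorem 1 gives $\delta_0>\Lambda^{-3n/m}$. A user who outputs a standard basis vector achieves gap $K\|A\|$ at every $K$-curved input, so $\delta_1\le\operatorname{poly}(n)$. ∎

## 6 Networks Without a Compressing Layer

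In this section $A=I$, so $g=F$ and $w=\nabla F$. The identity is $\Lambda^{-2}$-separated. Theorem 2 therefore rules out gap $\Lambda^{-2}$ at curved inputs for every backdoor, and this needs only $p\ge2\log\Lambda=\operatorname{polylog}(n)$ input bits. We now remove first the hardness assumption and then the curvature condition.

### 6.1 Imitating a Backdoor Without Its Key

**Theorem 4.** *Let $h$ be negligible and $h\le\delta$. Let $(\mathsf{Gen},\mathsf{Act})$ be a backdoor with $A=I$, p.p.t. $\mathsf{Gen}$, and $\operatorname{Succ}(\delta)=\alpha$. For every $\epsilon=1/\operatorname{poly}(n)$, there are a polynomial $P$ and a p.p.t. algorithm $\mathcal U$ with the following property. If $F$ is any model with $A=I$ that is $K$-curved on a fraction $\beta$ of $X$, then for uniform $\bar x\in X$,*
$$\Pr\big(\bar x\text{ is }8K\text{-curved and }\mathcal U(F,\bar x)\text{ is a }P(n)\delta\text{-collision with budget }P(n)\big)\ge\alpha\beta-\epsilon .$$

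*Proof.* Let $D$ be a sufficiently large integer that is polynomial in $n$. View $Z=\{0\}\times[0,1/D)^{n-1}$ as a group under addition modulo $1/D$. Define the *fingerprint* of a gradient by
$$\varphi(w)=w/w_1\bmod 1/D\ \in Z .$$
The shear by $\tau\in Z$ preserves $w_1$ and adds $\tau$ to the fingerprint.

> **Collisions without a key.** On input $(F,\bar x)$:
>
> 1. Sample $x$ uniformly from the cell of $\bar x$. Let $w=\nabla F(x)$ and $\zeta=\varphi(w)$.
> 2. Sample a private pair $(\widehat F,\mathsf{key})\leftarrow\mathsf{Gen}$ and a uniform $y\in[0,1)^n$. Let $T$ be the shear by $\tau=\zeta-\varphi(\nabla\widehat F(y))\in Z$.
> 3. In the model $\widehat F$, compute $y'=\Phi_T(y)$. Let $\widehat w=\nabla\widehat F(y')$ and $z=\mathsf{Act}(\mathsf{key},\lfloor y'\rfloor_h)$.
> 4. Let $k=D(\widehat w/\widehat w_1-w/w_1)$. Output $z^*=Dz+(\langle k,z\rangle,0,\dots,0)$.

Take $\eta=1/\operatorname{poly}(n)$ from Claim 13, applied with $2K$ and $\epsilon/4$.

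*The private network succeeds on a random fingerprint.* Given $\widehat F$, the key and the coins of $\mathsf{Act}$, let $\widehat S$ be the union of the cells of the successful $K$-curved grid points. Remove from it the points with $|\partial_1\widehat F|\le\eta$. For fixed $\zeta$, let $q(\zeta)$ be the probability that steps 2 and 3 give $y'\in\widehat S$ and $\varphi(\widehat w)=\zeta$.

If $\zeta$ is uniform, then $\tau$ is uniform and independent of the other choices in these steps. Claim 13 and Lemma 12(2), each with error $\epsilon/4$, give
$$\mathbb E_{\zeta\sim Z}\,q(\zeta)\ge\alpha-\epsilon/2 .$$

*The fingerprints of the target are spread out.* Let $S$ be the union of the cells of the $K$-curved grid points of $F$, with the points satisfying $|w_1|\le\eta$ removed. Then $\operatorname{vol}(S)\ge\beta-\epsilon/4$. Let $V$ be the set of $4K$-curved points of the cube with $|w_1|>\eta$.

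Fix $\tau\in Z$ and $t\in(0,1)$. Apply Lemma 12(1) in the model $F$, with the shear by $\tau$, to the set $\{x\in S:q(\varphi(w(x))+\tau)>t\}$. The part of its image inside the cube lies in $\{x\in V:q(\varphi(w(x)))>t\}$. Integrating over $t$ gives
$$\int_Vq(\varphi(w(x)))\,dx\ \ge\ \int_Sq(\varphi(w(x))+\tau)\,dx-\epsilon/4 .$$
Averaged over uniform $\tau$, the right side is
$$\operatorname{vol}(S)\cdot\mathbb E_\zeta\,q(\zeta)-\epsilon/4\ \ge\ \alpha\beta-\epsilon .$$
So with probability at least $\alpha\beta-\epsilon$, we have $x\in V$, $y'\in\widehat S$ and $\varphi(\widehat w)=\varphi(w)$.

*The collision transfers.* On this event, $k$ is a polynomially bounded integer vector with $k_1=0$. The map $z\mapsto z^*$ is triangular with diagonal entries $D$, so $z^*$ is nonzero and polynomially bounded. Moreover,
$$\langle w,z^*\rangle=D\langle w,z\rangle+w_1\langle k,z\rangle=\frac{Dw_1}{\widehat w_1}\langle\widehat w,z\rangle .$$
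By Claim 9 for $\widehat F$, this has magnitude at most $\operatorname{poly}(n)\delta$. Since $x\in V$, the point $\bar x$ is $8K$-curved. Claim 9 for $F$ now shows that $z^*$ is a $\operatorname{poly}(n)\delta$-collision at $\bar x$. ∎

Apply Theorem 4 to a model $F$ drawn from $\mathsf{Gen}$ itself. If $\alpha\ge1/2$, then $\mathbb E\beta\ge1/2$, and the user succeeds with probability at least $1/4-\epsilon$. Hence every such backdoor with $\delta_0\ge h$ has strength at most $\operatorname{poly}(n)$.

### 6.2 Arbitrary Hessians

**Theorem 5.** *Suppose Assumption 7 holds and $h\le\delta\le1/\Lambda$. Consider any sequence of models with $A=I$ and any polynomial-size circuits $C$. Only a negligible fraction of the points $\bar x\in X$ satisfy all of the following:*

1. *$\bar x$ is $K$-smooth.*
2. *$C(\bar x)$ is a $\delta$-collision with budget $b$.*
3. *$\|\nabla^2F(\bar x)u\|\ge2\Lambda^2\sqrt\delta$ for all nonzero $u\in\mathbb Z^n$ with $\|u\|<\Lambda$.*

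*Proof.* Let $r$ be the power of two in $(\sqrt\delta/2,\sqrt\delta]$. Partition the unit cube into subcubes of side $r$, each a union of cells. Choose a subcube $Q$ in which the grid points satisfying all three conditions have the largest density. Let $S\subseteq Q$ be the union of their cells. It suffices to show that $\operatorname{vol}(S)/\operatorname{vol}(Q)$ is negligible, and we may assume that $S$ is nonempty.

Let $H$ be the Hessian at one of these grid points. All of $Q$ lies within distance $1/K$ of that point. With $s=1/(\Lambda\delta)$, condition 3 shows that $M=srH$ satisfies the hypothesis of Lemma 6.

Given a uniform $c\in[0,1)^n$, sample $x\in Q$ uniformly and use Lemma 6 to write
$$c-s\nabla F(x)\equiv srH\tau+e\pmod{\mathbb Z^n}.$$
Set $x'=x+r\tau$ and output $z=C(\lfloor x'\rfloor_h)$.

As in Section 5.1, $\tau$ is independent of $x$. So $x'\in S$ with probability at least $\operatorname{vol}(S)/\operatorname{vol}(Q)-n^{5/2}/\Lambda$. On this event,
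$$\|\nabla F(x')-\nabla F(x)-rH\tau\|\le K\sqrt n\,r^2\|\tau\|\le K\sqrt n\,\delta .$$
Thus $c\equiv s\nabla F(x')+e'$ with $\|e'\|\le\operatorname{poly}(n)/\Lambda$. Claim 9 gives $\operatorname{dist}(\langle c,z\rangle,\mathbb Z)\le\operatorname{poly}(n)/\Lambda$, and Lemma 8 completes the proof. ∎

## 7 Concluding Remarks

In curved networks with sufficiently precise inputs, the compression ratio of the first layer determines the optimal exponent of a statistically undetectable collision backdoor, up to a polylogarithmic factor. The much better collisions created by later layers are out of reach even for the trainer.

Three questions remain. First, can the polylogarithmic factor in Theorem 1 be removed? Our reduction pays it because it writes $\log\Lambda$ bits into each of $n$ coordinates. Second, do polylogarithmically many input bits suffice when $m\ll n$, as they do when $A=I$? Third, what happens for piecewise linear networks? Their Hessians vanish almost everywhere, so our theorems say nothing about them, although their gradients can take exponentially many values.
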